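# Edge-Connected Maximum Cuts: A Threshold at Half the Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-Edge-Connected Max Cut ($k$-ECMC) problem asks for a vertex set $S$ of a simple graph $G$ such that $G[S]$ is $k$-edge-connected and as many edges as possible leave $S$. For $k=1$, [Schieber and Vahidi 2023] obtained an $\mathcal O(\log\log n)$-approximation by showing that a connected graph with $n$ vertices, $m$ edges and no long paths of degree 2 vertices has a solution of value $\Omega(m/\log\log n)$. We determine how much connectivity can be demanded of $S$ in this bound.

Fix $k$ and $\lambda$, and consider $\lambda$-edge-connected graphs whose minimum degree exceeds a sufficiently large constant. The worst ratio of $m$ to the optimum is $\Theta(\log\log n)$ if $k\le\lfloor\lambda/2\rfloor+1$, is $\Theta(\sqrt n)$ if $\lfloor\lambda/2\rfloor+2\le k\le\lambda$, and is $\Theta(n)$ if $k>\lambda$. In the middle range, $k$-ECMC on these graphs is NP-hard to approximate within $n^{1/2-\varepsilon}$ and has an $\mathcal O(\sqrt n)$-approximation. In the first range, our proof is algorithmic for $k\le2$. For larger $k$ it is an existence proof based on the $\mathbb Z_q$-Tucker lemma.

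**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Mathematics of computing → Extremal graph theory

**Keywords and phrases** max-cut, edge-connectivity, hardness of approximation, Tucker's lemma

## 1 Introduction

In the $k$-Edge-Connected Max Cut ($k$-ECMC) problem we are given a simple graph $G(V,E)$ with $n$ vertices and $m$ edges. We seek a set $S\subseteq V$ that induces a $k$-edge-connected subgraph and has the largest possible number of edges to $V\setminus S$. Denote this number by $\mathsf{cut}_k(G)$. The case $k=1$ is the Connected Max Cut (CMC) problem.

Schieber and Vahidi [18] gave an $\mathcal O(\log\log n)$-approximation for CMC. Behind it is an extremal theorem: a connected graph with no path of three degree 2 vertices satisfies $m/\mathsf{cut}_1(G)=\mathcal O(\log\log n)$. Their solution is held together by a tree, so one edge failure may disconnect it, however well connected the input is. We ask how much of the edge-connectivity of $G$ a solution of this size can inherit.

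The answer is just over half. Fix $k$ and $\lambda$, and consider the $\lambda$-edge-connected graphs of minimum degree at least $\delta$, where the constant $\delta$ is sufficiently large in terms of $k$ and $\lambda$. We prove the following (Theorem 19).

| Required connectivity of $S$ | Worst ratio $m/\mathsf{cut}_k(G)$ |
|---|---|
| $k\le\lfloor\lambda/2\rfloor+1$ | $\Theta(\log\log n)$ |
| $\lfloor\lambda/2\rfloor+2\le k\le\lambda$ | $\Theta(\sqrt n)$ |
| $k>\lambda$ | $\Theta(n)$ |

The upper bound in the first row needs only large *average* degree. Some assumption on the degrees is necessary, as a cycle shows.

The loss in the second row is also computational. In that range, on the same class of graphs, $k$-ECMC is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every $\varepsilon>0$, and we give an $\mathcal O(\sqrt n)$-approximation. For $k\le2$ the solutions in the first row can be found in polynomial time. Thus, on $k$-edge-connected graphs of large minimum degree, the approximation ratio of [18] extends to $k=2$ and, unless P = NP, to no larger $k$.

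The lower bound uses gadgets in which the loss of one vertex forces the loss of the next. From $k=\lfloor\lambda/2\rfloor+2$ on, such a cascade can branch, and can evaluate a monotone circuit. Most of our work goes into showing that for smaller $k$ cascades can be contained. A Borsuk–Ulam type argument produces many disjoint vertex sets whose deletions do exactly the same damage. A flow argument shows that any given damage is avoided by one of these sets. Hence none of them does any damage. This step is not constructive, and we do not claim an efficient algorithm in the first row for $k\ge3$.

### 1.1 Motivation and Prior Art

One motivation for CMC in [18] is the selection of sensors that must be able to communicate. Requiring $k$-edge-connectivity lets them do so after any $k-1$ link failures. Hwang et al. [9] recently studied monotone submodular maximization under a higher connectivity constraint for teams of robots, with a guarantee that depends on the instance.

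Hajiaghayi et al. [8] introduced CMC and gave an $\mathcal O(\log n)$-approximation. Gandhi et al. [7] obtained the same ratio with edge weights, and [18] improved the unweighted ratio to $\mathcal O(\log\log n)$. Lee et al. [11] treated other constraints on $S$ in graphs of bounded treewidth and related classes. We know of no earlier extremal or approximation bounds for $k$-ECMC in general graphs with $k\ge2$.

A factor of two occurs in several related settings. The edges of a maximum cut of a $(2k-1)$-edge-connected graph form a $k$-edge-connected graph; see Belgi and Nutov [2] for the history and the vertex analogue. That statement concerns the crossing edges, whereas ours concerns one side of the cut. Sauermann [17] proved that average degree about $2k-2$ allows one to delete a constant fraction of the vertices and retain minimum degree $k$. Deletion cascades that simulate monotone circuits go back to the P-completeness proofs of Anderson and Mayr [1] for subgraphs of large minimum degree, and of Kirousis et al. [10] for highly connected subgraphs. Our gadgets use that idea.

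Section 2 fixes notation and states the results that we quote. Section 3 contains the examples and the hardness result. Section 4 proves the matching bounds, and Section 5 lists open questions.

## 2 Preliminaries and Problem Definitions

Graphs are undirected and simple unless they are called multigraphs. For disjoint vertex sets $Y$ and $Z$, let $e(Y,Z)$ be the number of edges between them. Let $d_G(S)=e(S,V\setminus S)$, and write $d_G(v)$ for the degree of $v$. The function $d_G$ is submodular:
$$d_G(Y\cap Z)+d_G(Y\cup Z)\le d_G(Y)+d_G(Z).$$
A cut *splits* a set if the set meets both sides of the cut. It *separates* $Y$ from $Z$ if $Y$ lies on one side and $Z$ on the other.

A graph is *$k$-edge-connected* if every cut with two nonempty sides has at least $k$ edges. A single vertex qualifies. Define
$$\mathsf{cut}_k(G)=\max\{d_G(S)\mid \emptyset\ne S\subseteq V,\ G[S]\text{ is $k$-edge-connected}\}.$$
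This quantity does not increase with $k$. Let $\mathcal G(\lambda,\delta)$ be the class of $\lambda$-edge-connected graphs of minimum degree at least $\delta$. The independence number of a graph $H$ is denoted by $\alpha(H)$.

Besides Menger's theorem, we use three known results.

▶ **Theorem 1** (Zuckerman [20]). *For every $\varepsilon>0$, it is NP-hard to estimate the independence number of an $h$-vertex graph within a factor of $h^{1-\varepsilon}$.*

▶ **Theorem 2** (Lovász [12], Cherkassky [5]). *Let $T$ be a set of at least two vertices in a multigraph whose degrees are all even. There is a family of edge-disjoint paths, each with two distinct ends in $T$ and no inner vertex in $T$, such that the number of paths ending at each $\tau\in T$ equals the minimum size of a cut separating $\tau$ from $T\setminus\{\tau\}$.*

For a prime $q$, let $\Omega_M$ be the set of partial maps from $[M]=\{1,\dots,M\}$ to $\mathbb Z_q$ with nonempty domain. For $x\in\Omega_M$ and $a\in\mathbb Z_q$, the map $x+a$ adds $a$ to every value of $x$. Write $x\preceq y$ if $y$ extends $x$. The next statement is a variant of Ziegler's $\mathbb Z_q$-Tucker lemma [19]. It is the case $\alpha=m$ of the version in Meunier [15].

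▶ **Theorem 3** ([15]). *Let $\ell\colon\Omega_M\to[M']$ and $\sigma\colon\Omega_M\to\mathbb Z_q$ satisfy $\ell(x+a)=\ell(x)$ and $\sigma(x+a)=\sigma(x)+a$ for all $x$ and $a$. Suppose that $\sigma(x)=\sigma(y)$ whenever $x\preceq y$ and $\ell(x)=\ell(y)$. Then $M'\ge M$.*

## 3 The Lower Bound Constructions

In Sections 3.1 and 3.2 we fix $\lambda\ge3$ and $\delta\ge1$, and hidden constants depend only on these. Put
$$k_0=\lfloor\lambda/2\rfloor+2,\qquad r=\lceil\lambda/2\rceil-1,\qquad s=\max\{2\lambda,\delta+1\}.$$
Note that $r\ge1$, $\lambda-r=k_0-1$, and $\lambda-2r\ge1$. So a vertex of degree $\lambda$ that loses $r$ edges cannot stay in a $k_0$-edge-connected subgraph. It can pass this loss on along $r$ further edges and still have an edge to spare.

### 3.1 Fuses and modules

Let $H$ be a graph with $h\ge s$ vertices, none of them isolated, and let $N=h^2$. We first build a multigraph consisting of a *hub* vertex $z$ and $N$ disjoint identical *modules*.

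A module contains a clique $Q$ on $N+1$ vertices. These are a *ground* vertex $g$ and one *port* for each pair in $V(H)\times V(H)$. The rest of the module is made of fuses.

A *fuse* with $p\ge1$ outputs is a sequence of *nodes* $f_1,\dots,f_{2p}$, with the following edges.

- Consecutive nodes are joined by $r$ parallel edges.
- Every node has $\lambda-2r$ *side edges*. One side edge of each even node $f_{2i}$ is an *output*. All other side edges go to $g$.
- The *left end* $f_1$ receives one or two *bundles* of $r$ edges, and the *right end* $f_{2p}$ receives one bundle.

Each bundle has a *source*. If the source is a vertex of $Q$, the bundle consists of $r$ parallel edges from it. Otherwise the source is another fuse, and the bundle consists of $r$ of that fuse's outputs. Each fuse is given exactly as many outputs as the construction uses.

A *chain* is a sequence of fuses in which the right end of each fuse receives its bundle from the preceding fuse. The right end of the first fuse receives its bundle from $g$. A module has $h+1$ chains.

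**Vertex chains.** For every $u\in V(H)$, the chain of $u$ has one fuse for each port whose pair contains $u$. The left end of that fuse receives a bundle from that port. Let $F_u$ be the last fuse of the chain.

**The edge chain.** This chain has one fuse for each edge $uv$ of $H$. The left end of that fuse receives one bundle from $F_u$ and one from $F_v$. The last fuse of the chain has $\lambda$ outputs, all going to $z$. These are the only edges that leave the module.

Every node has degree $\lambda$, except for the left ends in the edge chain, which have degree $\lambda+r\le s$. Replace each node by a clique on $s$ vertices, and attach the edges of the node to distinct vertices of this clique. The result is a simple graph $G_H$ of minimum degree at least $\delta$.

A module has $\Theta(N)$ fuses, each receiving at most three bundles. It therefore has $\Theta(N)$ outputs and nodes in total, and only $\mathcal O(N)$ of the edges that meet it lie outside $Q$. Hence $G_H$ has
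$$n=\Theta(N^2)=\Theta(h^4)\ \text{vertices and}\ m=\Theta(N^3)=\Theta(n^{3/2})\ \text{edges}.$$

### 3.2 Bounding the cuts of $G_H$

▶ **Lemma 4.** *The graph $G_H$ is $\lambda$-edge-connected, and $\mathsf{cut}_\lambda(G_H)\ge\alpha(H)^2N^2/12$.*

**Proof.** Let $I$ be an independent set of $H$, possibly empty, with $|I|\le h/2$. From every module delete the ports in $I\times I$ and the chains of the vertices in $I$. We show that the remaining graph is $\lambda$-edge-connected.

Each end of a remaining fuse still has a bundle. Indeed, a port whose pair contains some $u\notin I$ remains, and every edge of $H$ has an endpoint outside $I$. The outputs of a remaining fuse lead to remaining fuses or to $z$.

Consider a cut with fewer than $\lambda$ edges. It splits no clique with more than $\lambda$ vertices. So we may work with nodes instead of their cliques, and in each module the remaining part of $Q$ lies on the side of $g$.

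An output at a node $f_{2i}$ extends to $g$ along the path $f_{2i},f_{2i-1},g$, and these extensions are edge-disjoint for different outputs. Applied to the last fuse of the edge chain, this gives $\lambda$ edge-disjoint paths from $z$ to $g$. Thus $z$ and the remaining parts of all the cliques $Q$ lie on one side.

Now let $f$ be a node of a remaining fuse $F$. Start $r$ paths from $f$ along $F$ toward each end, and continue them through a remaining bundle at that end. Start one more path along each side edge of $f$. This gives $\lambda$ edge-disjoint paths. Those that have not yet reached $Q\cup\{z\}$ are completed as follows.

- A path that enters a source fuse does so through an output. Extend it to $g$ as above.
- A path that leaves through an output of $F$ arrives at an end of another fuse. Extend it to $g$ through the nearest odd node of that fuse.

At most three fuses other than $F$ are involved, and they are distinct. The paths therefore stay edge-disjoint, so $f$ lies on the side of $z$. The other side of the cut is empty, as required.

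Taking $I=\emptyset$ proves the first assertion. For the second, take $|I|=\min\{\alpha(H),\lfloor h/2\rfloor\}\ge\alpha(H)/3$. In each of the $N$ modules, each of the $|I|^2$ deleted ports has at least $3N/4$ remaining neighbors. ◀

▶ **Lemma 5.** $\mathsf{cut}_{k_0}(G_H)=\mathcal O(\alpha(H)^2N^2)$.

**Proof.** Let $G_H[S]$ be $k_0$-edge-connected. If $S$ lies in one module, then only $\mathcal O(N^2)$ edges meet $S$. Assume that it does not.

Call a port *dead* if it is outside $S$, and a node *dead* if its clique is disjoint from $S$. Call a fuse *dead* if its nodes $f_2,\dots,f_{2p}$ are dead. No output of a dead fuse lies in $G_H[S]$. A node that is not dead has at least $k_0=\lambda-r+1$ of its edges in $G_H[S]$, because $S$ is not contained in its clique.

Suppose that all the sources at one end of a fuse are dead. The node at that end has only $\lambda-r$ edges outside its bundles, so it is dead. Each of $f_2,\dots,f_{2p}$ has degree $\lambda$, and so is dead as soon as one of its neighbors in the fuse is dead. Hence the fuse is dead. In particular, if one fuse of a chain is dead, so are all later ones.

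Fix a module and let $I=\{u\mid F_u\text{ is dead}\}$. Every dead port of the module belongs to $I\times I$. There are two cases.

**Case 1.** $I$ contains both ends of an edge of $H$. The fuse of that edge is dead, and so is the last fuse of the edge chain. Then no edge of $G_H[S]$ leaves the module, and by connectivity $S$ misses the module. At most $\lambda$ edges meeting the module are cut.

**Case 2.** $I$ is independent. At most $\alpha(H)^2+1$ vertices of $Q$ are outside $S$. At most $(\alpha(H)^2+1)N+\mathcal O(N)$ edges meeting the module are cut.

Summing over the $N$ modules proves the lemma. ◀

▶ **Theorem 6.** *Fix $\delta\ge1$ and integers $k,\lambda$ with $\lfloor\lambda/2\rfloor+2\le k\le\lambda$.*

1. *For every large $h$, some $G\in\mathcal G(\lambda,\delta)$ has $n=\Theta(h^4)$ vertices, $\Theta(n^{3/2})$ edges, and $\mathsf{cut}_k(G)=\mathcal O(n)$.*
2. *For every $\varepsilon>0$, it is NP-hard to approximate $k$-ECMC on $\mathcal G(\lambda,\delta)$ within $n^{1/2-\varepsilon}$. This holds even if the output is compared only with $\mathsf{cut}_\lambda(G)$.*

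**Proof.** By Lemmas 4 and 5, both $\mathsf{cut}_k(G_H)$ and $\mathsf{cut}_\lambda(G_H)$ are $\Theta(\alpha(H)^2N^2)$. For the first part, let $H$ be complete.

For the second part, we may assume that $H$ has no isolated vertices, since adding a universal vertex does not change $\alpha(H)$. The value of an approximate solution determines $\alpha(H)^2$ within a factor of $\mathcal O(n^{1/2-\varepsilon})=\mathcal O(h^{2-4\varepsilon})$. It thus determines $\alpha(H)$ within $\mathcal O(h^{1-2\varepsilon})$, which is NP-hard by Theorem 1. ◀

### 3.3 Examples for the other two ranges

The first example below is a version, built from cliques, of the recursive example that follows Theorem 14 in [18].

▶ **Lemma 7.** *Fix $\lambda\ge1$ and $\delta\ge\max\{\lambda,2\}$. For every large $n$, the class $\mathcal G(\lambda,\delta)$ contains a graph on at most $n$ vertices with $m/\mathsf{cut}_1=\Omega(\log\log n)$, and one with $m/\mathsf{cut}_{\lambda+1}=\Omega(n)$.*

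**Proof.** Let $G_0=K_{\delta+1}$ with any root, let $a_0=\binom{\delta+1}{2}$, and let $a_{i+1}=a_i^2$. To form $G_{i+1}$, take $a_i$ copies of $G_i$ and a new root, and place a clique on the $a_i+1$ roots. Every block is a clique on more than $\delta$ vertices, so $G_i\in\mathcal G(\lambda,\delta)$. By induction, $G_i$ has fewer than $2a_i=2a_0^{2^i}$ vertices and at least $ia_i/2$ edges.

We claim that a connected set $S$ cuts at most $2a_i$ edges of $G_i$, and at most $a_i$ if it contains the root. This is clear for $i=0$. In $G_{i+1}$, a set that misses the top clique lies in one copy, and induction applies. Suppose that $S$ meets the top clique. A copy whose root is in $S$ meets $S$ in a connected set, and so contains at most $a_i$ cut edges. Any other copy is disjoint from $S$, and its root has $a_i$ edges in the top clique. This accounts for at most $a_i^2$ edges. At most $a_i$ more are cut if the new root is outside $S$. The claim follows, and the ratio for $G_i$ is at least $i/4$.

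For the second graph, arrange $\lfloor n/(\delta+1)\rfloor$ copies of $K_{\delta+1}$ in a row and join consecutive copies by $\lambda$ edges. A $(\lambda+1)$-edge-connected subgraph lies in one copy, so $\mathsf{cut}_{\lambda+1}=\mathcal O(1)$. ◀

## 4 The Matching Upper Bounds

In this section $G$ is $\lambda$-edge-connected, where $\lambda\ge1$, and
$$j=\lfloor\lambda/2\rfloor+1.$$
Note that $j\le\lambda$ and $2(j-1)\le\lambda$.

### 4.1 Backbones

A *backbone with $t$ clusters* is a pair $(B,X)$ of disjoint vertex sets with two properties:

- $B$ is partitioned into $t\ge1$ *clusters*, each inducing a $\lambda$-edge-connected subgraph;
- every vertex of $X$ has at least $2\lambda$ neighbors in $B$.

The set $B\cup X$ may be a small part of $V$. Our solutions will contain $B$ and omit much of $X$. The method of sampling a set and then reconnecting it is familiar from connected domination in graphs of large minimum degree [3, 4].

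▶ **Lemma 8.** *Let $K$ be a subgraph of $G$ with $N\ge1$ vertices and minimum degree at least $D\ge32\lambda$. There is a distribution on backbones with $B\cup X=V(K)$, whose support can be listed in polynomial time, such that*

1. *every $x\in X$ has at least $d_K(x)/4$ neighbors in $B$;*
2. *$\Pr[v\in X]\ge1/3$ for every $v\in V(K)$;*
3. *$\mathbb E[t]\le24N/D$.*

**Proof.** Mark the vertices of $K$ using 3-wise independent fair bits, drawn from a sample space of polynomial size. Call $v$ *bad* if fewer than $d_K(v)/4$ of its neighbors in $K$ are marked. By Chebyshev's inequality this has probability at most $4/D$, even conditioned on the bit of $v$. Let $B$ consist of the marked vertices and the bad vertices, and let $X=V(K)\setminus B$. Then $B\neq\emptyset$, and the first two properties hold.

Start with the single set $B$. As long as some set induces a subgraph that has a cut with fewer than $\lambda$ edges, split the set along that cut. The final sets are the clusters, and fewer than $\lambda t$ edges join different clusters.

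At most $8N/D$ clusters have more than $D/8$ vertices. Any other cluster that contains a vertex that is not bad sends at least $D/8$ edges to other clusters. So there are at most $16\lambda t/D\le t/2$ clusters of this second kind. All remaining clusters consist of bad vertices. If there are $b$ bad vertices, then $t\le16N/D+2b$. Finally, $\mathbb E[b]\le4N/D$. ◀

For a backbone $(B,X)$ and a set $\emptyset\ne C\subsetneq B$, define
$$A^+(C)=C\cup\{x\in X\mid x\text{ has at least $\lambda$ neighbors in }C\},\qquad A^-(C)=(B\cup X)\setminus A^+(C).$$

▶ **Lemma 9.** *Let $S\supseteq B$. A cut of $G[S]$ that has fewer than $\lambda$ edges and separates $C$ from $B\setminus C$ also separates $A^+(C)\cap S$ from $A^-(C)\cap S$.*

**Proof.** A vertex of $X\cap A^+(C)$ has at least $\lambda$ neighbors in $C$. A vertex of $X\cap A^-(C)$ has at least $\lambda$ neighbors in $B\setminus C$. Each of them that lies in $S$ must be on the side of these neighbors. ◀

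### 4.2 Reconnecting the clusters

▶ **Lemma 10.** *Given a backbone with $t$ clusters, one can find in polynomial time a set $X_0\subseteq X$ with $|X_0|\le6\lambda^2t$, such that every cut of $G-(X\setminus X_0)$ that splits $B$ has at least $\lambda$ edges.*

**Proof.** We grow $X_0$ from the empty set, and write $G'=G-(X\setminus X_0)$ for the current graph. There are $\lambda$ phases. During phase $i$, every cut of $G'$ that splits $B$ has at least $i-1$ edges. Call $U\subseteq V(G')$ *tight* if its cut splits $B$ and $d_{G'}(U)=i-1$. The phase ends when no tight set remains.

Two vertices of $B$ are in the same *class* if no tight set separates them. Each class is a union of clusters. A class is *exposed* if it equals $U\cap B$ for some tight $U$.

If a tight set exists, then some class is exposed. To see this, choose a tight $U$ with $U\cap B$ minimal, and suppose that a tight $U'$ separates two vertices of $U\cap B$. After complementing $U'$ if necessary, it misses some vertex of $B\setminus U$. The cuts of $U\cap U'$ and $U\cup U'$ then both split $B$. By submodularity $U\cap U'$ is tight, contrary to the choice of $U$.

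In one step we take an exposed class $C$ and find $\lambda$ edge-disjoint paths in $G$ from $A^+(C)$ to $A^-(C)$. We shorten them so that no inner vertex lies in $B\cup X$, and add to $X_0$ those of their ends that lie in $X$. The paths now lie in $G'$. By Lemma 9, no tight set meets $B$ in exactly $C$ any longer.

As $G'$ grows during a phase, classes can only merge, and an unchanged class cannot become exposed. Consider twice the number of classes plus the number of exposed classes. Merging classes decreases this quantity, and in each step $C$ either merges or ceases to be exposed. So a phase has at most $3t$ steps, each adding at most $2\lambda$ vertices. ◀

▶ **Theorem 11.** *Let $G$ be $\lambda$-edge-connected with minimum degree at least $1728\lambda^2$. One can find in polynomial time a set $S$ such that $G[S]$ is $\lambda$-edge-connected and $d_G(S)\ge m/(24\sqrt n)$.*

**Proof.** First consider any $\lambda$-edge-connected graph $K$ with $N$ vertices and minimum degree at least $D\ge864\lambda^2$. Apply Lemmas 8 and 10 with $K$ as the whole graph, and let $S=B\cup X_0$. No cut of $K[S]$ with fewer than $\lambda$ edges splits $B$, and every vertex of $X_0$ has at least $2\lambda$ neighbors in $B$. Thus $K[S]$ is $\lambda$-edge-connected. Also,
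$$\mathbb E|X\setminus X_0|\ge N/3-144\lambda^2N/D\ge N/6.$$
So some backbone in the support gives $d_K(S)\ge ND/24$.

Taking $K=G$ gives a solution of value at least $n/24$.

Next, following Mader [13], repeatedly split $V$ along cuts of induced subgraphs that have fewer than $m/n$ edges. There are at most $n-1$ splits, so some edge is never cut. The final set containing this edge induces a graph $K$ whose edge-connectivity, minimum degree and order are all at least $m/n\ge864\lambda^2$. This gives a solution of value at least $(m/n)^2/24$.

The larger of the two bounds is at least their geometric mean, $m/(24\sqrt n)$. ◀

### 4.3 Deleting vertices outside the backbone

To cut more edges we must place the backbone in a dense part of $G$, and then the clusters may be linked only through vertices outside $B\cup X$. Lemma 10 supplies edge-disjoint paths between the clusters. However, for $j\ge3$ the vertices on these paths need not lie in a $j$-edge-connected subgraph of $G-(X\setminus X_0)$. The following lemma overcomes this difficulty. For a weight function $w$ we write $w(Y)=\sum_{y\in Y}w(y)$.

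▶ **Lemma 12.** *Let $(B,X)$ be a backbone with $t$ clusters and let $w\colon X\to[0,W]$. There is a set $S\supseteq B$ such that $G[S]$ is $j$-edge-connected and*
$$w(X\setminus S)\ \ge\ \frac{w(X)}{20\lambda}-61\lambda^2tW.$$
*If $\lambda\le3$, such a set can be found in polynomial time.*

The proof occupies the rest of this subsection, throughout which the backbone is fixed.

#### 4.3.1 The state of a deletion

We delete a set $R\subseteq X$ together with its side of a minimum isolating cut, in the sense of Dahlhaus et al. [6]. Among all $Z\subseteq V$ with $Z\cap(B\cup X)=R$, let $Z_R$ minimize $d_G(Z)$, and subject to this let it be as large as possible. Put $S_R=V\setminus Z_R$. Then $B\subseteq S_R$ and $X\setminus S_R=R$.

▶ **Lemma 13.**

1. *If $R\subseteq R'$, then $S_{R'}\subseteq S_R$.*
2. *Every nonempty $Y\subseteq S_R\setminus B$ satisfies $e(Y,S_R\setminus Y)\ge j$.*

**Proof.** The set $Z_R\cap Z_{R'}$ is a candidate for $R$, so its cut is at least as large as that of $Z_R$. By submodularity, $d_G(Z_R\cup Z_{R'})\le d_G(Z_{R'})$. The union is a candidate for $R'$, so the choice of $Z_{R'}$ gives $Z_R\subseteq Z_{R'}$.

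The second part is immediate if $Y$ contains a vertex of $X$, as that vertex has at least $2\lambda$ neighbors in $B$. Otherwise $Z_R\cup Y$ is a candidate for $R$ with more vertices than $Z_R$. Hence
$$0<d_G(Z_R\cup Y)-d_G(Z_R)=e(Y,S_R\setminus Y)-e(Y,Z_R).$$
Since $e(Y,S_R\setminus Y)+e(Y,Z_R)=d_G(Y)\ge\lambda$, we get $e(Y,S_R\setminus Y)>\lambda/2$. ◀

It remains to control the cuts that split $B$. Two vertices of $B$ are in the same *$R$-class* if no cut of $G[S_R]$ with fewer than $j$ edges separates them. Each $R$-class is a union of clusters. By Lemma 13, if $B$ is a single $R$-class then $G[S_R]$ is $j$-edge-connected.

For $\emptyset\ne C\subsetneq B$, let $\mu_R(C)$ be the smaller of $\lambda$ and the minimum size of a cut of $G[S_R]$ separating $C$ from $B\setminus C$. Put $\mu_R(B)=\lambda$. The *state* of $R$ is the set of pairs $(C,\mu_R(C))$, where $C$ ranges over the $R$-classes. The *rank* of $R$ is
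$$\rho(R)=\sum_{R\text{-classes }C}\bigl(2\lambda+1-\mu_R(C)\bigr).$$
Every term lies between $\lambda+1$ and $2\lambda+1$, so $1\le\rho(R)\le3\lambda t$.

▶ **Lemma 14.**

1. *If $R\subseteq R'$, then $\rho(R)\le\rho(R')$, with equality only if $R$ and $R'$ have the same state.*
2. *If there are at least two $R$-classes, then one of them has $\mu_R(C)<\lambda$.*

**Proof.** Since $S_{R'}\subseteq S_R$, the $R'$-classes refine the $R$-classes and $\mu_{R'}\le\mu_R$. The contribution of a class that is subdivided rises from at most $2\lambda+1$ to at least $2\lambda+2$. The contribution of any other class does not fall, and it rises if its $\mu$-value changes. This proves the first part.

Suppose that there are $c\ge2$ classes. Start with $S_R$ as a single cell. While some cell contains two classes, take a cut of $G[S_R]$ with at most $j-1$ edges that separates them, and divide that cell according to the cut. No class is ever split. We end with $c$ cells, each containing one class, and with at most $(j-1)(c-1)$ edges between cells. The cut of some cell in $G[S_R]$ has at most $2(j-1)(c-1)/c<\lambda$ edges. ◀

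#### 4.3.2 Disjoint deletions cannot all weaken the same cut

We need a standard rerouting argument, in the spirit of Pym's linkage theorem [16].

▶ **Lemma 15.** *Suppose that a multigraph has $p$ edge-disjoint paths between disjoint vertex sets $A^+$ and $A^-$. Let $\mathcal L$ be a family of edge-disjoint paths that start in $A^+$. Then there are $p$ edge-disjoint paths from $A^+$ to $A^-$ that together share edges with at most $p$ members of $\mathcal L$.*

**Proof.** Consider systems of $p$ edge-disjoint trails from $A^+$ to $A^-$ in which each trail is written as a *head* followed by a *tail*. A head must be empty or an initial segment of a member of $\mathcal L$. Choose a system whose tails have minimum total length. At most $p$ members of $\mathcal L$ contain a nonempty head.

Suppose that another member $L$ shares an edge with the system. Let $e$ be the first such edge along $L$. It lies in the tail of some trail $P$. Let $y$ be the endpoint at which $P$ arrives when it traverses $e$. Replace $P$ by the trail whose head is $L$ up to $y$ and whose tail is the part of $P$ after $e$. Apart possibly from $e$, the new head uses only edges that were unused. We obtain a system with shorter tails, a contradiction.

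Finally, shorten the trails to paths. ◀

By Bertrand's postulate, fix a prime $q$ with $10\lambda<q\le20\lambda$.

▶ **Lemma 16.** *Let $R_i$, $i\in\mathbb Z_q$, be pairwise disjoint subsets of $X$, and let $\emptyset\ne C\subsetneq B$. Then $\mu_{R_i}(C)=\lambda$ for some $i$.*

**Proof.** Since $S_\emptyset=V$, we may assume that no $R_i$ is empty. Write $Z_i=Z_{R_i}$ and $A^\pm=A^\pm(C)$. Let $2G$ be the multigraph obtained by doubling every edge of $G$.

In $2G$, contract each $R_i$ to a terminal, and contract the rest of $B\cup X$ to one more terminal. Apply Theorem 2 and undo the contractions. We obtain a family $\mathcal L$ of edge-disjoint paths in $2G$ with ends in $B\cup X$, exactly $2d_G(Z_i)$ of which have an end in $R_i$. Each of the latter has its other end outside $Z_i$. Therefore:

$(*)$ *Every edge of $2G$ that leaves $Z_i$ lies on a member of $\mathcal L$ with an end in $R_i$.*

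Let $\mathcal L^+$ consist of the members with an end in $A^+$, and let $\mathcal L^-$ consist of the others, whose ends lie in $A^-$. The multigraph $2G$ has $2\lambda$ edge-disjoint paths from $A^+$ to $A^-$. By Lemma 15, this remains true after deleting the edges of all but at most $2\lambda$ suitably chosen members of $\mathcal L^+$. In the remaining multigraph apply Lemma 15 to $\mathcal L^-$, with $A^+$ and $A^-$ interchanged. We get a family $\mathcal P$ of $2\lambda$ edge-disjoint paths from $A^+$ to $A^-$ that shares edges with at most $4\lambda$ members of $\mathcal L$.

Mark the ends of these members, and the first vertex of every path in $\mathcal P$. At most $10\lambda<q$ vertices are marked, so some $R_i$ has no marked vertex. Every path in $\mathcal P$ starts in $(B\cup X)\setminus R_i$, and hence outside $Z_i$. By $(*)$, it uses no edge that leaves $Z_i$. Thus all the paths in $\mathcal P$ stay in $S_{R_i}$.

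These $2\lambda$ paths use each edge of $G$ at most twice. So every cut of $G[S_{R_i}]$ separating $A^+\cap S_{R_i}$ from $A^-\cap S_{R_i}$ has at least $\lambda$ edges. Lemma 9 gives $\mu_{R_i}(C)=\lambda$. ◀

#### 4.3.3 Finding disjoint deletions with equal states

There may be exponentially many states, but along an increasing sequence of sets the state changes fewer than $3\lambda t$ times. This suffices for Theorem 3. The labeling below follows the pattern of the proofs of Kneser-type theorems by Matoušek [14] and Ziegler [19].

▶ **Lemma 17.** *There are pairwise disjoint sets $R_i\subseteq X$, $i\in\mathbb Z_q$, that all have the same state and cover all but at most $q(3\lambda tq+1)$ vertices of $X$.*

**Proof.** Let $\Delta=3\lambda tq$ and $M=\lfloor|X|/q\rfloor$. If $M\le\Delta$, take all the sets empty. Otherwise put $M_0=M-\Delta-1\ge0$, and choose distinct vertices $v_{b,a}\in X$ for $b\in[M]$ and $a\in\mathbb Z_q$. For $x\in\Omega_M$ define
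$$R_i(x)=\{v_{b,\,i-x(b)}\mid b\in\operatorname{dom}x\}.$$
These $q$ sets are disjoint, they grow when $x$ is extended, and $R_{i+a}(x+a)=R_i(x)$. Let $\Phi(x)$ be the $q$-tuple of their states.

If $\Phi(x)$ is constant for some $x$ with $|\operatorname{dom}x|\ge M-\Delta$, then the sets $R_i(x)$ miss fewer than $q\Delta+q$ vertices of $X$, and we are done. Suppose that there is no such $x$.

Since $q$ is prime, a nonconstant $q$-tuple has $q$ distinct cyclic shifts. Choose a representative from each such orbit. Define $\ell(x)$ and $\sigma(x)$ as follows.

- If $|\operatorname{dom}x|\le M_0$, let $\ell(x)=|\operatorname{dom}x|$, and let $\sigma(x)$ be the value of $x$ at the least element of its domain.
- Otherwise let $\ell(x)=M_0+\sum_i\rho(R_i(x))$. Let $\sigma(x)$ be the unique $a$ such that moving every entry of the representative forward by $a$ places gives $\Phi(x)$.

Labels $\ell(x)$ of the second kind lie between $M_0+1$ and $M_0+\Delta=M-1$. Also, $\ell(x+a)=\ell(x)$ and $\sigma(x+a)=\sigma(x)+a$.

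Suppose that $x\preceq y$ and $\ell(x)=\ell(y)$. If this label is at most $M_0$, then $x=y$. Otherwise the first part of Lemma 14 gives $\Phi(x)=\Phi(y)$. In both cases $\sigma(x)=\sigma(y)$. Theorem 3 now gives $M-1\ge M$, a contradiction. ◀

**Proof of Lemma 12.** Take the sets $R_i$ from Lemma 17. Suppose that their common state has at least two classes. By Lemma 14, one class $C$ has $\mu_{R_i}(C)<\lambda$ for every $i$, contradicting Lemma 16. Hence there is a single class, and every $G[S_{R_i}]$ is $j$-edge-connected. The heaviest set $R_i$ has weight at least
$$\frac{w(X)}q-(3\lambda tq+1)W\ \ge\ \frac{w(X)}{20\lambda}-61\lambda^2tW.$$
Take $S=S_{R_i}$.

For the algorithmic assertion, compute $G'=G-(X\setminus X_0)$ by Lemma 10. If $\lambda=1$, let $S$ be the vertex set of the component of $G'$ containing $B$. If $\lambda\in\{2,3\}$, delete the bridges of $G'$, none of which splits $B$, and then take the component containing $B$. In both cases $G[S]$ is $j$-edge-connected, and $w(X\setminus S)\ge w(X)-6\lambda^2tW$. ◀

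### 4.4 Choosing the degree scale

We apply Lemma 12 to $\mathcal O(\log\log n)$ nested dense subgraphs and keep the best solution. For $\lambda=1$ this gives another proof of the bound of [18] for graphs of large average degree. The constants are not optimized.

▶ **Theorem 18.** *Every $\lambda$-edge-connected graph of average degree at least $10^{13}\lambda^6$ satisfies*
$$\mathsf{cut}_{\lfloor\lambda/2\rfloor+1}(G)=\Omega\!\left(\frac{m}{\lambda\log\log n}\right),$$
*where the hidden constant is absolute. If $\lambda\le3$, a solution of this value can be found in polynomial time.*

**Proof.** Let $D_0=(1.44\cdot10^6\lambda^3)^2$ and $D_{i+1}=D_i^{3/2}$. Let $K_i$ be the $D_i$-core of $G$, that is, what remains after repeatedly deleting vertices of degree less than $D_i$. Let $m_i$ be its number of edges, and let $L$ be the least index for which $K_L$ is empty. Then $L=\mathcal O(\log\log n)$, and $m_0\ge m-D_0n\ge m/2$.

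Fix $i<L$. Obtain $K_{i+1}$ from $K_i$ by deleting vertices of degree less than $D_{i+1}$ one at a time. Let $w(v)$ be the degree of $v$ when it is deleted, and let $w(v)=0$ for $v\in V(K_{i+1})$. Then
$$w(v)\le\min\{d_{K_i}(v),D_{i+1}\},\qquad w(V(K_i))=m_i-m_{i+1}.$$
Apply Lemma 8 to $K_i$, which has at most $2m/D_i$ vertices. The random backbone satisfies $\mathbb E[w(X)]\ge(m_i-m_{i+1})/3$ and $\mathbb E[t]\le48m/D_i^2$.

For each backbone in the support, apply Lemma 12 with $W=D_i^{3/2}$. Every $x\in X\setminus S$ has at least $w(x)/4$ neighbors in $B\subseteq S$, so $4d_G(S)\ge w(X\setminus S)$. Let $\beta$ be the largest value $d_G(S)$ obtained over all $i$ and all these backbones. Taking expectations,
$$4\beta\ \ge\ \frac{m_i-m_{i+1}}{60\lambda}-\frac{3000\lambda^2m}{\sqrt{D_i}}.$$
Sum over $i<L$ and use $\sum_iD_i^{-1/2}\le2D_0^{-1/2}$. This gives
$$4L\beta\ \ge\ \frac m{120\lambda}-\frac{6000\lambda^2m}{\sqrt{D_0}}=\frac m{240\lambda}.$$
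For $\lambda\le3$ all the candidate sets can be computed in polynomial time. ◀

We can now assemble the main result.

▶ **Theorem 19.** *Fix positive integers $k$, $\lambda$ and $\delta\ge10^{13}\lambda^6$. As $n\to\infty$, the maximum of $|E(G)|/\mathsf{cut}_k(G)$ over the graphs $G\in\mathcal G(\lambda,\delta)$ with at most $n$ vertices is*
$$\begin{cases}\Theta(\log\log n)&\text{if }k\le\lfloor\lambda/2\rfloor+1,\\ \Theta(\sqrt n)&\text{if }\lfloor\lambda/2\rfloor+2\le k\le\lambda,\\ \Theta(n)&\text{if }k>\lambda.\end{cases}$$
*On $\mathcal G(\lambda,\delta)$, the $k$-ECMC problem has an $\mathcal O(\log\log n)$-approximation algorithm if $k\le\min\{\lambda,2\}$. In the middle range it has an $\mathcal O(\sqrt n)$-approximation algorithm, and is NP-hard to approximate within $n^{1/2-\varepsilon}$ for every $\varepsilon>0$.*

**Proof.** The lower bounds and the hardness follow from Theorem 6 and Lemma 7. The first two upper bounds follow from Theorems 18 and 11. For the third, take a single vertex of maximum degree. Since $\mathsf{cut}_k(G)\le m$, the algorithms follow from Theorem 11 and from Theorem 18, the latter applied with $\min\{\lambda,2\}$ in place of $\lambda$. ◀

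## 5 Conclusions and Future Research

In $\lambda$-edge-connected graphs of large average degree, the $\Omega(m/\log\log n)$ bound of Schieber and Vahidi holds with a $(\lfloor\lambda/2\rfloor+1)$-edge-connected side. Asking for one more unit of connectivity costs a polynomial factor in the worst case.

The main open question is whether the set in Theorem 18 can be found in polynomial time for $\lambda\ge4$. Lemma 17 is the only nonconstructive step, since the state of any given set is computable by minimum cut computations.

We also do not know whether 2-ECMC has an $\mathcal O(\log\log n)$-approximation with no assumption on the degrees. Finally, one can ask for the corresponding threshold for vertex-connectivity. Both our construction and our flow argument are specific to edge cuts.

## References

1. Richard Anderson and Ernst W. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.
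2. Amir Belgi and Zeev Nutov. Preserving node connectivity: Edge sampling, orientations and a question of Lovász. arXiv:2612.34646, 2026.
3. Yair Caro, Douglas B. West, and Raphael Yuster. Connected domination and spanning trees with many leaves. *SIAM J. Discrete Math.*, 13(2):202–211, 2000.
4. Yair Caro and Raphael Yuster. 2-connected graphs with small 2-connected dominating sets. *Discrete Math.*, 269:265–271, 2003.
5. Boris V. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody*, 13(1):143–151, 1977. In Russian.
6. Elias Dahlhaus, David S. Johnson, Christos H. Papadimitriou, Paul D. Seymour, and Mihalis Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23(4):864–894, 1994.
7. Rajiv Gandhi, MohammadTaghi Hajiaghayi, Guy Kortsarz, Manish Purohit, and Kanthi K. Sarpatwar. On maximum leaf trees and connections to connected maximum cut problems. *Inf. Process. Lett.*, 129:31–34, 2018.
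8. MohammadTaghi Hajiaghayi, Guy Kortsarz, Robert MacDavid, Manish Purohit, and Kanthi K. Sarpatwar. Approximation algorithms for connected maximum cut and related problems. *Theor. Comput. Sci.*, 814:74–85, 2020.
9. Yoonjae Hwang, Hojune Kim, Ellen Novoseller, Guangyao Shi, and Gaurav S. Sukhatme. Failure-resilient multi-robot coordination with $k$-connectivity constrained submodular maximization. arXiv:2610.13049, 2026.
10. Lefteris M. Kirousis, Maria Serna, and Paul Spirakis. Parallel complexity of the connected subgraph problem. *SIAM J. Comput.*, 22(3):573–586, 1993.
11. Jon Lee, Viswanath Nagarajan, and Xiangkun Shen. Max-cut under graph constraints. In *IPCO 2016*, pages 50–62, 2016.
12. László Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28:129–138, 1976.
13. Wolfgang Mader. Minimale $n$-fach kantenzusammenhängende Graphen. *Math. Ann.*, 191:21–28, 1971.
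14. Jiří Matoušek. A combinatorial proof of Kneser's conjecture. *Combinatorica*, 24:163–170, 2004.
15. Frédéric Meunier. The chromatic number of almost stable Kneser hypergraphs. *J. Combin. Theory Ser. A*, 118(6):1820–1828, 2011. arXiv:0912.4748.
16. John S. Pym. A proof of the linkage theorem. *J. Math. Anal. Appl.*, 27:636–638, 1969.
17. Lisa Sauermann. A proof of a conjecture of Erdős, Faudree, Rousseau and Schelp on subgraphs of minimum degree $k$. *J. Combin. Theory Ser. B*, 134:36–75, 2019.
18. Baruch Schieber and Soroush Vahidi. Approximating connected maximum cuts via local search. In *ESA 2023*, LIPIcs, Article 93, 2023.
19. Günter M. Ziegler. Generalized Kneser coloring theorems with combinatorial proofs. *Invent. Math.*, 147:671–691, 2002.
20. David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
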